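# Calibrate First-Order Expressiveness of GNN Beyond Two Variables and Bounded Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph Neural Networks (GNNs) with global readout are commonly measured against $\mathcal{FOC}_2$, two-variable first-order logic with counting. Chen and Wang proved that after a linear-time graph transformation, networks with integer weights and 0/1 features capture $\mathcal{FOC}_2$ on all multi-relational graphs. They proved a converse on graphs of bounded size, and Funk and Kojelis proved one, relative to first-order logic, on graphs of bounded degree. We strengthen both directions. We introduce $\mathcal{IFOC}_2$, a logic with decidable syntax that extends $\mathcal{FOC}_2$ and is contained in first-order logic, but is not contained in $k$-variable counting logic for any $k$. The same networks, with the same transformation, capture it on all multi-relational graphs. Conversely, on graphs with boundedly many nodes of large degree, every classifier that is computed by an arbitrary GNN and definable in monadic second-order logic belongs to $\mathcal{IFOC}_2$. Finally, we classify all subgraph-closed classes defined by a condition on the degree sequence. The converse holds for $\mathcal{FOC}_2$ exactly when the class omits some $K_{2,t}$, and for $\mathcal{IFOC}_2$ exactly when it omits any graph at all.

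## 1 Introduction

A GNN classifies the nodes of a graph by updating their feature vectors for a fixed number of layers. Each update uses the features of the neighbours and, if the network has a global readout, those of all nodes. Since one network applies to graphs of every size, it can be compared with a logical formula.

Barceló et al. [1] showed that networks with readout capture $\mathcal{FOC}_2$ on undirected graphs. Chen and Wang [4] found that this fails for the multi-relational architecture R²-GNN, and repaired it with a graph transformation $F$. Their main theorem is

$$\mathcal{FOC}_2\subseteq \text{R}^2\text{-GNN}\circ F\quad\text{on all multi-relational graphs.}$$

The proof only uses *0/1-GNNs*, which have sum aggregation, integer weights and truncated ReLU. On graphs of bounded size the inclusion is an equality.

On larger graphs a network can compare unbounded counts, so a converse must be taken relative to a background logic such as first-order logic (FO). Even this converse is false in general [10]. It is true on graphs of bounded degree [8], but knowledge graphs often contain entities of very large degree. Two questions arise: (1) Do the networks of [4] capture a substantially larger part of FO than $\mathcal{FOC}_2$? (2) Is there an exact characterization when degrees are unbounded?

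We answer both with one logic. The results are these:

- We define $\mathcal{IFOC}_2$ and prove that 0/1-GNN $\circ\,F$ captures it on all multi-relational graphs. It has decidable syntax and lies inside FO, yet no fixed number of variables suffices to express it, even with counting quantifiers (Theorems 4–6).
- We prove the converse on graphs with boundedly many nodes of large degree, with any number of pendant trees of bounded height allowed. It holds for arbitrary networks and relative to monadic second-order logic (MSO). With one node of large degree, $\mathcal{FOC}_2$ is enough (Theorem 8). With two it is not, already on planar graphs (Proposition 2).
- We determine exactly which restrictions on degree sequences make the converse true, for each of the two logics (Theorem 9).

We do not characterize the first-order classifiers of GNNs on the class of all graphs. There $\mathcal{IFOC}_2$ is a strict lower bound.

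## 2 Preliminaries

### 2.1 Multi-relational Graphs

A *signature* consists of finite sets $P_1,P_2$ of unary and binary predicates, and a *graph* is a finite structure over it. As in [4], $P_2$ contains the inverse of each of its relations. Loops are recorded by unary predicates, so relations are irreflexive. Equality is part of every logic.

The label $\lambda(u)$ is the set of unary predicates true at $u$, and $\lambda(u,w)$ is the set of relations true of $(u,w)$. Two nodes are *adjacent* if $\lambda(u,w)\ne\emptyset$. Neighbours and degrees refer to this *underlying* undirected graph. A *classifier* assigns a truth value to each pair $(G,v)$, invariantly under isomorphism. We write $[h]=\{1,\dots,h\}$.

Colour refinement is defined by $\chi_0(u)=\lambda(u)$ and

$$\chi_{i+1}(u)=\big(\chi_i(u),\ \{\!\{(\lambda(u,w),\chi_i(w)) : w\text{ adjacent to }u\}\!\}\big).$$

We write $G\approx_L G'$ if the multisets of colours $\chi_L$ agree. We write $(G,v)\approx_L(G',v')$ if moreover $\chi_L(v)=\chi_L(v')$.

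### 2.2 Graph Neural Networks

The initial feature of $v$ is the indicator vector of $\lambda(v)$, or the constant $1$ if $P_1=\emptyset$. Let $\mathcal N_p(v)=\{u:p(v,u)\}$. A layer of an *R²-GNN* performs

$$\mathbf x_v\leftarrow C\Big(\mathbf x_v,\ \big(A_p(\{\!\{\mathbf x_u:u\in\mathcal N_p(v)\}\!\})\big)_{p\in P_2},\ R(\{\!\{\mathbf x_u:u\in V\}\!\})\Big)$$

with arbitrary functions $C,A_p,R$. A further function maps the last feature to a truth value. In a *0/1-GNN* each layer has the form

$$\mathbf x_v\leftarrow f\Big(C\mathbf x_v+\sum_{p}A_p\sum_{u\in\mathcal N_p(v)}\mathbf x_u+R\sum_{u\in V}\mathbf x_u+\mathbf b\Big),\qquad f(t)=\max(0,\min(t,1)),$$

with integer matrices and bias, and the output is a single bit.

**Definition 1** ([4]). The graph $F(G)$ contains the nodes of $G$, with their labels and a new predicate *primal*, and a node $ab$ for each ordered pair of adjacent nodes. Its edges are a symmetric *aux1* edge between $a$ and $ab$, a symmetric *aux2* edge between $ab$ and $ba$, and $p(ab,ba)$ whenever $p(a,b)$ holds in $G$. For a network $\mathcal A$, the classifier $\mathcal A\circ F$ maps $(G,v)$ to $\mathcal A(F(G),v)$.

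### 2.3 Logic Formulas

$\mathcal{FOC}_k$ is first-order logic with $k$ reusable variables and quantifiers $\exists^{\ge n}$ for constants $n$. Each of its formulas is equivalent to an FO formula. MSO extends FO by quantification over sets of nodes. A formula with one free variable is a classifier, and we identify a logic or an architecture with its family of classifiers.

### 2.4 Inclusion and Equality Relationships

A relation between families holds *on a class* $\mathcal G$ if it holds after every classifier is restricted to $\mathcal G$. Restriction comes before intersection. Thus a member of $\mathrm{MSO}\cap(\text{R}^2\text{-GNN}\circ F)$ on $\mathcal G$ is given by a formula and a network that agree on $\mathcal G$, and they may disagree elsewhere.

## 3 Related Work

Colour refinement bounds the distinguishing power of GNNs [15, 16]. For networks without readout, the first-order classifiers are those of graded modal logic [1], and the same holds relative to MSO; see the survey [13]. Exact characterizations are also known for bounded aggregation [5] and, through Presburger quantifiers, for eventually constant activations [2]. The Presburger logics are not contained in FO.

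The closest works are [10] and [8]. Hauke and Wałęga [10] showed that networks with readout recognize linear orders and an undirected encoding of them, which $\mathcal{FOC}_2$ cannot do. Funk and Kojelis [8] obtained such examples with sum aggregation and ReLU. These constructions use unbounded feature values and unboundedly many nodes of large degree; ours use neither. Funk and Kojelis also proved the converse, relative to FO, for bounded degree and for bounded aggregation. Theorem 8 extends their bounded-degree theorem for undirected graphs. Their results on bounded out-degree and bounded aggregation are incomparable with it.

Several tools come from finite model theory. The definition of $\mathcal{IFOC}_2$ is modelled on order-invariant logics, whose two-variable fragment has decidable syntax [17]. Theorem 6 uses the graphs of Cai, Fürer and Immerman [3] and the idea of Hella's bijective game [11]. Describing type counts by linear constraints, and realizing them by exchanging edges, is familiar from the study of spectra of $\mathcal{FOC}_2$ [12].

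## 4 Logic expressiveness of 0/1-GNN in sparse graphs

We start with an example over one symmetric relation. The graph $G(i,j,r)$ has two non-adjacent nodes $a,b$, joined by $r$ paths of length three, with $i$ triangles attached at $a$ and $j$ at $b$. These paths and triangles are otherwise disjoint. The graph is planar, has treewidth at most two, and all its nodes other than $a,b$ have degree two. Let $c_\triangle$ accept $(G,v)$ exactly when $G\cong G(1,0,r)$ for some $r\ge3$.

**Proposition 2.** *The classifier $c_\triangle$ is in FO and is computed by a 0/1-GNN, even without $F$. No $\mathcal{FOC}_2$ formula agrees with it on all the graphs $G(0,0,r)$ and $G(1,0,r)$.*

A network cannot detect triangles in general. Here, however, a single triangle forces $\deg a\ne\deg b$. The network can then give $a$ and $b$ different names, and check whether a path returns to the node it left. The next section turns this mechanism into a logic. All proofs are in the Appendix.

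## 5 R²-GNN capture $\mathcal{IFOC}_2$ over transformed multi-relational graphs

For a formula $\eta(x,y)$, let $\deg_\eta(a)$ be the number of neighbours $b$ of $a$ satisfying $\eta(a,b)$.

**Definition 3.** A *scheme* $(h,\theta,\Psi,\psi)$ consists of an integer $h\ge1$, a formula $\theta(x)$, a finite set $\Psi$ of formulas $\eta(x,y)$, and a formula $\psi(x)$. All formulas are in $\mathcal{FOC}_2$. The members of $\Psi$ and $\psi$ may use new unary predicates $Q_1,\dots,Q_h$.

- The *hubs* of $G$ are the nodes satisfying $\theta$, if there are at most $h$ of them. Otherwise $G$ has no hubs.
- A *marking* is a map $\gamma$ from the hubs to $[h]$. It interprets $Q_i$ as $\gamma^{-1}(i)$.
- A marking is *balanced* if $\gamma(a)=\gamma(b)$ implies $\deg_\eta(a)=\deg_\eta(b)$ for all $\eta\in\Psi$.

The scheme is *invariant* if, for every $(G,v)$, all balanced markings give $\psi(v)$ the same truth value. Injective markings are balanced, so this value is defined. The logic $\mathcal{IFOC}_2$ consists of the invariant schemes, each defining the classifier that returns this value.

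For $c_\triangle$, take as hubs the nodes of degree at least three and let $\Psi=\{\mathrm{true}\}$. The formula $\psi$ rejects if the two hubs have the same mark, and otherwise uses the marks to count triangles.

**Theorem 4.** *On all multi-relational graphs,*

$$\mathcal{FOC}_2\subseteq\mathcal{IFOC}_2\subseteq \mathrm{FO}\cap(\text{0/1-GNN}\circ F).$$

The formula and the network use different markings. The formula names every hub. The network starts with one mark and repeatedly splits off the hubs whose count exceeds the average of their class. Invariance makes the two answers equal.

**Theorem 5.** *It is decidable whether a scheme is invariant.*

The next theorem measures the gain over $\mathcal{FOC}_2$.

**Theorem 6.** *There is a fixed signature over which $\mathcal{IFOC}_2\not\subseteq\mathcal{FOC}_k$ for every $k$. For each $k$ this holds on a class of graphs in which all but boundedly many nodes have degree at most three.*

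We attach long directed paths to a set of hubs so that exactly one more path leaves the set than enters it. The hubs then cannot all have the same counts, and a network tells them apart. A formula of fixed quantifier rank cannot locate the surplus. Applying this to the graphs of [3] defeats any given number of variables.

## 6 Exact expressiveness in graphs of unbounded degree

**Definition 7.** A round of *pruning* simultaneously deletes all nodes of degree at most one. For $h,d\ge1$ and $\ell\ge0$, the class $\mathcal G_{h,d,\ell}$ consists of the graphs that have at most $h$ nodes of degree greater than $d$ after $\ell$ rounds of pruning. A class is *closed* if it is closed under induced subgraphs and under $\approx_L$ for some $L$.

The classes $\mathcal G_{h,d,0}$ cover exactly the graph classes of bounded $h$-index [7]. For $\ell>0$, any number of nodes may have large degree because of shallow pendant trees. Each $\mathcal G_{h,d,\ell}$ is closed, since pruning is monotone under subgraphs and $\chi_{\ell+1}$ determines whether a node survives and with what degree. The classes of all graphs with a given bound on size or on degree are closed too.

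**Theorem 8.** *On every closed class $\mathcal G\subseteq\mathcal G_{h,d,\ell}$,*

$$\mathrm{MSO}\cap(\text{R}^2\text{-GNN}\circ F)\;=\;\mathrm{FO}\cap(\text{0/1-GNN}\circ F)\;=\;\mathcal{IFOC}_2 .$$

*If $h=1$, these families also equal $\mathcal{FOC}_2$.*

So on these classes, arbitrary and even non-computable network functions can be replaced by integer weights and 0/1 features whenever the classifier is in MSO.

For the proof, we describe a graph with a balanced marking by counting the local types of the nodes that are not hubs. The network's answer depends only on these counts and finitely much other data. If some counts are large, we rewire the graph to contain many copies of one gadget. MSO does not notice a further copy, so the counts matter only up to a threshold.

We now ask which restrictions on degrees admit a converse. A *degree class* is a class $\mathcal D$ of undirected graphs that is closed under subgraphs and in which membership depends only on the degree sequence. Let $\mathcal G(\mathcal D)$ consist of the multi-relational graphs whose underlying graph is in $\mathcal D$.

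**Theorem 9.** *Let $\mathcal D$ be a degree class.*

1. *$\mathrm{FO}\cap(\text{R}^2\text{-GNN}\circ F)=\mathcal{IFOC}_2$ on $\mathcal G(\mathcal D)$ for every signature if and only if $\mathcal D$ omits some graph.*
2. *$\mathrm{FO}\cap(\text{R}^2\text{-GNN}\circ F)=\mathcal{FOC}_2$ on $\mathcal G(\mathcal D)$ for every signature if and only if $\mathcal D$ omits some complete bipartite graph $K_{2,t}$.*

*Both statements remain true with MSO in place of FO.*

## 7 Temporal Graphs

A temporal graph is a sequence of $T$ snapshots on one node set. The collapse $H$ of [4] turns it into a static graph with a predicate $p^t$ for each predicate $p$ and time $t$. For fixed $T$ this is a bijection, so Theorems 4 and 8 apply directly.

**Corollary 10.** *Over the time-stamped signature, $\mathcal{IFOC}_2\subseteq\text{0/1-GNN}\circ F\circ H$ on all temporal graphs. On those whose collapse lies in $\mathcal G_{h,d,\ell}$, we have $\mathrm{MSO}\cap(\text{R}^2\text{-GNN}\circ F\circ H)=\mathcal{IFOC}_2$.*

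## 8 Conclusion

The networks used to capture $\mathcal{FOC}_2$ capture a larger first-order logic, in which finitely many nodes can be named when their counts differ. Under every non-trivial subgraph-closed restriction on degree sequences, this logic accounts for all MSO classifiers that a GNN can compute. We leave open an exact description of $\mathrm{FO}\cap(\text{0/1-GNN}\circ F)$ on all graphs.

# Appendix

## A Preliminaries for Proofs

The three lemmas of this section are standard, and we prove them in the forms we need. The first adapts [15, 16] to $F$.

**Lemma 11.** *If $\mathcal A$ is an R²-GNN with at most $L$ layers, then $\mathcal A\circ F$ is invariant under $\approx_L$.*

*Proof.* Let $G\approx_L G'$. We show by induction on $i$ that, across both graphs, the feature of $a$ after layer $i$ is a function of $\chi_i(a)$, and that of $ab$ is a function of $(\chi_i(a),\lambda(a,b),\chi_i(b))$. This is clear for $i=0$.

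Let $i<L$. The colour $\chi_{i+1}(a)$ determines the multiset of these triples over the neighbours of $a$. Hence it determines the messages received by $a$, and the next readout is the same in both graphs. The node $ab$ receives messages only from $a$ and $ba$, and its own triple determines them. ∎

Call a set of nodes of $F(G)$, given for every $G$, *computed* if some 0/1-GNN outputs its indicator. Networks can be run in parallel, and bits can be copied to the next layer. One further layer evaluates any *linear test*: an integer linear inequality in a node's own computed bits, its numbers of $p$-neighbours in computed sets, and the sizes of computed sets. In particular, computed sets are closed under Boolean operations. The next lemma is the construction of [1, 4].

**Lemma 12.** *Let $Q_1,\dots,Q_h$ be computed sets of primal nodes. For all $\mathcal{FOC}_2$ formulas $\varphi(x)$ and $\eta(x,y)$ using them, the sets $\{a:G\models\varphi(a)\}$ and $[\eta]=\{ab:G\models\eta(a,b)\}$ are computed.*

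*Proof.* We use induction on quantifier depth. Quantifier-free $\varphi(x)$ are Boolean combinations of computed sets.

A formula $\eta(x,y)$ is a Boolean combination of binary atoms, formulas in $x$ alone and formulas in $y$ alone. The node $ab$ learns $p(a,b)$ from its number of $p$-neighbours. It learns formulas at $a$ through *aux1*, and then formulas at $b$ through *aux2*. So the claim for $\varphi$ gives the claim for $\eta$ at the same depth. Note that $\deg_\eta(a)$ is the number of *aux1*-neighbours of $a$ in $[\eta]$.

For $\exists^{\ge n}y\,\eta(x,y)$, distinguish cases by the truth values of the constituents in $x$ alone. In each case $\eta$ reduces, on distinct non-adjacent nodes, to a formula $\beta(y)$. The number of witnesses at $a$ is

$$\mathbf 1_{\eta(a,a)}+\deg_\eta(a)+|\{b:\beta(b)\}|-\mathbf 1_{\beta(a)}-\deg_{\beta(y)}(a).$$

Comparing it with $n$ is a linear test. ∎

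With one symmetric relation, $\eta$ also reduces to a formula in $y$ on adjacent nodes. In that case the statement about $\varphi$ holds for networks run on $G$ itself.

**Definition 13.** A *$k$-gadget* $X$ for $G$ is a graph on new nodes, together with labelled edges from these nodes to at most $k$ nodes of $G$. The graph $G+jX$ results from adding $j$ disjoint copies of $X$, all attached to the same nodes. A classifier $c$ is *saturating* if for every $k$ there is $m\ge1$ such that

$$c(G+mX,v)=c(G+(m+1)X,v)$$

for all $G$, all $v\in G$ and all $k$-gadgets $X$.

**Lemma 14.** *Every MSO classifier is saturating.*

*Proof.* Write $\equiv_q$ for agreement on MSO sentences of quantifier rank $q$, with elements represented by singleton sets. For a fixed signature, $\equiv_q$ has finitely many classes and is preserved by disjoint unions [14].

We claim that there is $m$, depending only on $q$ and the signature, such that $j$ and $j'$ disjoint copies of any structure are $\equiv_q$-equivalent for $j,j'\ge m$. For $q=0$ take $m=2$. For the step, let $m'$ be the threshold and $N$ the number of classes for rank $q-1$ with one more unary predicate. Put $m=Nm'$.

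A set chosen in $j$ copies divides the copies into at most $N$ groups, by their class after expansion. One group has size at least $m'$. We can therefore choose a set in $j'$ copies so that corresponding groups have equal sizes or both have size at least $m'$. The expansions are $\equiv_{q-1}$-equivalent. The argument is symmetric in $j,j'$, which proves the claim.

Now name $v$ and the attachment nodes by unary predicates, and replace the attaching edges by unary predicates on $X$. Then $G+jX$ is defined without quantifiers in the disjoint union of $G$ and $j$ copies of $X$. The enlarged signature does not depend on $G$ or $X$, so the claim applies. ∎

## B Proof of Proposition 2

Call a node of degree at least three a hub. Let $\tau$ be the $\mathcal{FOC}_2$ sentence saying that there are exactly two hubs, that they are not adjacent, and that every other node has exactly one hub neighbour and exactly one other neighbour. Its models are the graphs $G(i,j,r)$ with $2i+r\ge3$ and $2j+r\ge3$. Hence $c_\triangle$ is defined in FO by $\tau$ together with "there is exactly one triangle".

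Let $\psi$ be the $\mathcal{FOC}_2$ formula asserting that

- $\tau$ holds and the two hubs have different marks;
- exactly two non-hubs $x$ have a non-hub neighbour $y$ such that $x$ and $y$ are adjacent to hubs of the same mark.

On a model of $\tau$, an injective marking makes $\psi$ equivalent to $c_\triangle$. A constant marking makes $\psi$ false. For $\Psi=\{\mathrm{true}\}$ it is balanced only if $i=j$, and then $c_\triangle$ is false too. So $\psi$ defines $c_\triangle$ under every balanced marking.

In a model of $\tau$ the number of non-hubs is $\deg a+\deg b$. A linear test gives mark $2$ to a hub if twice its degree exceeds this number, and mark $1$ otherwise. This marking is balanced. By the remark after Lemma 12, a 0/1-GNN evaluates $\psi$ on it without $F$.

For the lower bound, fix $n$ and $r\ge\max(n,3)$. In both $G(0,0,r)$ and $G(1,0,r)$, the other nodes are distributed as follows.

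| Seen from | adjacent hubs | non-adjacent hubs | adjacent non-hubs | non-adjacent non-hubs |
|---|---|---|---|---|
| a hub | $0$ | $1$ | $\ge n$ | $\ge n$ |
| a non-hub | $1$ | $1$ | $1$ | $\ge n$ |

Consider $\mathcal{FOC}_2$ formulas with thresholds at most $n$. By induction, their truth depends only on which arguments are hubs and whether the arguments are equal or adjacent, and is the same in both graphs. The table gives the quantifier step. So no such formula agrees with $c_\triangle$ on both graphs. ∎

## C Proof of Theorem 4 and Theorem 5

**Proof of Theorem 4.** A scheme whose $\psi$ does not mention the $Q_i$ is invariant. This gives the first inclusion. Now fix an invariant scheme.

For FO, take a disjunction over $s\le h$. The $s$-th disjunct says that there are distinct $z_1,\dots,z_s$ enumerating the hubs such that $\psi$ holds, with $Q_i(x)$ replaced by $x=z_i$ for $i\le s$ and by false otherwise. This evaluates $\psi$ under an injective marking, which is balanced.

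For the network, the set of hubs is $\mathcal{FOC}_2$-definable and hence computed. Start with all hubs in $Q_1$. Given the current marking, put

$$B_{i,\eta}=\Big\{a\in Q_i:\ |Q_i|\deg_\eta(a)>\sum_{b\in Q_i}\deg_\eta(b)\Big\}\qquad(i\in[h],\ \eta\in\Psi).$$

The sum is the size of $[Q_i(x)\wedge\eta]$, and $|Q_i|$ takes one of $h+1$ values. So $B_{i,\eta}$ is a Boolean combination of linear tests, and it is computed by Lemma 12. It is empty exactly when $\deg_\eta$ is constant on $Q_i$. Otherwise it is a proper subset of $Q_i$.

Perform steps $j=1,\dots,h-1$. If all $B_{i,\eta}$ are empty, step $j$ changes nothing. Otherwise it moves the first non-empty one, in a fixed order, to the still unused mark $j+1$. Emptiness is a linear test, so the new marking is computed.

If some step changes nothing, the marking is balanced and stays so. If every step splits a class, there are $h$ non-empty classes at the end, so the marking is injective. In both cases Lemma 12 evaluates $\psi$ under a balanced marking. ∎

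**Proof of Theorem 5.** We write an $\mathcal{FOC}_2$ sentence that has a finite model exactly when the scheme is not invariant. It says that the structure expands a graph, that two sets of predicates describe two markings, and that $\psi$ takes different values under them at some node.

To express balance, add predicates $Z_1,\dots,Z_h$ that partition the hubs into sets of size at most one. For either marking and each $\eta\in\Psi$, let

$$N_{i,\eta}(y):=\exists x\,\big(Z_i(x)\wedge x\text{ is adjacent to }y\wedge\eta(x,y)\big).$$

For all $i,j$, require that if $Z_i$ and $Z_j$ contain hubs of the same mark, then a fresh binary predicate is a bijection from $N_{i,\eta}$ to $N_{j,\eta}$. The fresh predicates may have loops. These requirements are in $\mathcal{FOC}_2$, and they can be met exactly when both markings are balanced. Finite satisfiability of $\mathcal{FOC}_2$ is decidable [9]. ∎

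## D Proof of Theorem 6

We use two known results.

- **Cai–Fürer–Immerman [3].** For every $k$ there are non-isomorphic finite node-coloured graphs $A,B$ on which Duplicator wins the $4k$-pebble game with unboundedly many rounds. Corresponding colour classes have equal size, at most four.
- **Hanf's theorem [6, §2.4].** For every signature, degree bound and $q$, there are $\rho,t$ with the following property. Two structures of that degree, finite or infinite, agree on FO sentences of rank $q$ if each isomorphism type of radius-$\rho$ neighbourhood occurs equally often in both, or at least $t$ times in both.

The signature has unary predicates $\mathit{Hub},\mathit{Ctr},\mathit{Path}$, a symmetric relation $E$, and relations $\prec,\mathit{Succ}$ with their inverses. Fix $k$ and take $A,B$ as above. Order the colours, and let $a\prec b$ mean that $a$ has a smaller colour than $b$. Then $A$ and $B$ are non-isomorphic as $\{E,\prec\}$-structures. A *block* is a subset of a colour class with at least two elements.

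**The classifier.** Let $U$ be a set of $\mathit{Hub}$ nodes in a graph. Let $W_U$ consist of the $\mathit{Path}$ nodes $E$-adjacent to some $\mathit{Ctr}$ node whose $E$-neighbours in $\mathit{Hub}$ are exactly $U$. Let $\mathrm{first}(U)$ and $\mathrm{last}(U)$ consist of the nodes of $W_U$ with no $\mathit{Succ}$-predecessor, respectively no $\mathit{Succ}$-successor, in $W_U$. Call $U$ *charged* if

- every node of $W_U$ has at most one predecessor and at most one successor in $W_U$;
- every node of $\mathrm{first}(U)$ has exactly one neighbour in $U$;
- one node of $\mathrm{last}(U)$ has no neighbour in $U$, and all others have exactly one.

These sets and conditions are $\mathcal{FOC}_2$-definable from a predicate for $U$. If $U$ is charged, then $\mathrm{first}(U)$ and $\mathrm{last}(U)$ have the same size, namely $|W_U|$ minus the number of $\mathit{Succ}$ edges in $W_U$. Therefore

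$$\sum_{a\in U}\big(\deg_{y\in\mathrm{first}(U)}(a)-\deg_{y\in\mathrm{last}(U)}(a)\big)=1.\tag{1}$$

Let $c_A$ accept $(G,v)$ if the $\mathit{Hub}$ nodes, with $E$ and $\prec$, form a copy of $A$ in which every block is charged.

**It is in $\mathcal{IFOC}_2$.** Take $h=|A|$ and $\theta=\mathit{Hub}$. Let $\Psi$ consist of $\mathit{Hub}(y)\wedge y\prec x$ and the formulas $y\in\mathrm{first}(Q_i)$ and $y\in\mathrm{last}(Q_i)$ for $i\in[h]$. Let $\psi$ say that every $Q_i$ is a singleton and that the condition defining $c_A$ holds. Once the hubs are named, that condition is an $\mathcal{FOC}_2$ disjunction over the bijections from $A$ to $[h]$.

If $c_A$ is false, then $\psi$ is false under every marking. Suppose $c_A$ is true, and a balanced marking has $|Q_i|\ge2$. The first member of $\Psi$ forces $Q_i$ into one colour class, so $Q_i$ is a charged block. By balance, all summands of (1) for $U=Q_i$ are equal, so $|Q_i|$ divides $1$. This is impossible. Hence every balanced marking is injective and satisfies $\psi$.

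**Finite witnesses.** For $n\ge2$, build $D_n(A)$ from a copy of $A$ made of $\mathit{Hub}$ nodes. For each block $U$, add a $\mathit{Ctr}$ node that is $E$-adjacent to all of $U$. Also add the following disjoint $\mathit{Succ}$-paths, each of $n$ $\mathit{Path}$ nodes, with all their nodes $E$-adjacent to this centre:

- for each $a\in U$, $n$ paths whose two ends are $E$-adjacent to $a$;
- one path whose first node is $E$-adjacent to one arbitrarily chosen member of $U$.

Define $D_n(B)$ in the same way. Then $c_A$ accepts $D_n(A)$ and rejects $D_n(B)$. Only hubs and centres can have degree above three, and their number does not depend on $n$.

**Removing the asymmetry.** Let $D_\infty(A)$ have the same hubs and centres, with the paths of each block $U$ replaced by one-way infinite paths. For each $a\in U$, countably infinitely many have a first node adjacent to $a$, and countably infinitely many have a last node adjacent to $a$. One further path has a last node adjacent to no hub. No member of $U$ is singled out.

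Delete the hubs and centres from $D_n(A)$ and $D_\infty(A)$, recording adjacency to each by its own unary predicate. The remaining structures have degree at most two. Fix $\rho,t$ and let $n$ be large. A neighbourhood type that reveals an unattached end occurs once in each structure. Every other type occurring in either structure occurs at least $t$ times in both.

Apply Hanf's theorem and restore the deleted nodes, which Duplicator matches identically. For each $q$ and all large $n$, the structures $D_n(A)$ and $D_\infty(A)$ then agree on FO sentences of rank $q$. The same holds for $B$.

**The infinite structures agree on $\mathcal{FOC}_k$.** A *zone* is a colour class together with the centres and paths of its blocks. Edges between different zones join hubs only. Call a partial map $g$ from $A$ to $B$ *good* if its domain is a union of at most $k$ colour classes and it is a winning position in the $4k$-pebble game. Restricting a good map to fewer classes keeps it good. A good map on at most $k-1$ classes extends to any further class, using the four free pebbles.

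A good map $g$ extends to a partial isomorphism $\hat g$ from $D_\infty(A)$ to $D_\infty(B)$ on the corresponding zones. It sends the centre and the unattached path of $U$ to those of $g(U)$. It sends the paths of $(U,a)$ to those of $(g(U),g(a))$, in a fixed enumeration.

We show by induction that every $\hat g$ preserves every $\mathcal{FOC}_k$ formula on its domain. Only $\exists^{\ge m}x\,\varphi$ needs an argument. Its free variables lie in at most $k-1$ zones, and we restrict $g$ to their classes. For each colour $i$, choose a good extension $g_i$ covering class $i$. The restrictions of the $\hat g_i$ to zone $i$ together form a bijection from $D_\infty(A)$ to $D_\infty(B)$. By the induction hypothesis it maps the witnesses for $\varphi$ exactly onto the witnesses.

If $\varphi(x)\in\mathcal{FOC}_k$ defined $c_A$ on the finite witnesses, then $\exists x\,\varphi$ would separate $D_n(A)$ from $D_n(B)$ for all $n$. Being equivalent to an FO sentence, it would separate $D_\infty(A)$ from $D_\infty(B)$, a contradiction. ∎

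## E Proof of Theorem 8

The main step is the following statement, which gives the case $\ell=0$.

**Proposition 15.** *Fix a signature and $h,d,L\ge1$, and let $\theta(x)$ say that $x$ has degree greater than $d$. There is a finite set $\Psi$ with the following property. Let $\mathcal K$ be closed under induced subgraphs and $\approx_L$. Let $c$ be saturating, and $\approx_L$-invariant on $\mathcal K$. Then some invariant scheme $(h,\theta,\Psi,\psi)$ accepts $(K,v)$ exactly when $K\in\mathcal K\cap\mathcal G_{h,d,0}$ and $c(K,v)$ is true.*

### E.1 Histograms

A *marked graph* is a graph $K$ with a set $S$ of at most $h$ nodes and a map $\gamma:S\to[h]$, such that all nodes outside $S$ have degree at most $d$. We call those nodes *ordinary*. Nodes in $S$ may have any degree.

An edge from an ordinary node $u$ to $a\in S$ is a *stub* of *kind* $(\lambda(u,a),\gamma(a))$. Let $K^\circ$ be $K-S$, with the label of each node extended by the multiset of kinds of its stubs. The *type* of an ordinary node is its colour $\chi_L$ in $K^\circ$. There are finitely many types. Let $n_\sigma(e,j)$ be the number of stubs of kind $(e,j)$ at a node of type $\sigma$.

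A marked graph is *regular* if nodes $a\in S$ of the same mark agree on

1. the label $\lambda(a)$;
2. the multiset of pairs $(\lambda(a,b),\gamma(b))$ over neighbours $b\in S$;
3. for all $e$ and $\sigma$, the number of ordinary neighbours $u$ of type $\sigma$ with $\lambda(u,a)=e$.

Its *frame* lists, for each mark $j$, the number $s_j=|\gamma^{-1}(j)|$ and the data in items 1 and 2. There are finitely many frames. Its *histogram* $\mathbf y$ gives the number $\mathbf y_\sigma$ of nodes of each type. The *position* of a node is its mark if it is in $S$, and its type otherwise.

**Lemma 16.** *Let $K,K'$ be regular marked graphs with the same frame and histogram. If $v,v'$ have the same position, then $(K,v)\approx_L(K',v')$.*

*Proof.* We show by induction on $i\le L$ that, across both graphs, $\chi_i$ is determined by the mark for nodes in $S$, and by the depth-$i$ colour in $K^\circ$ or $K'^\circ$ for ordinary nodes. The case $i=0$ is clear.

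The depth-$(i+1)$ colour of an ordinary node in $K^\circ$ lists the kinds of its stubs. It also lists the edge labels and depth-$i$ colours of its ordinary neighbours. For a node of mark $j$, the frame describes its neighbours in $S$. By regularity it receives exactly $\mathbf y_\sigma n_\sigma(e,j)/s_j$ stubs with label $e$ from nodes of type $\sigma$. In both cases the induction hypothesis determines $\chi_{i+1}$.

The two graphs have equally many nodes in each position, so the lemma follows. ∎

### E.2 Realizing histograms

Fix a frame, and let $\Gamma$ be the set of types occurring in regular marked graphs with this frame. A vector in $\mathbb N^\Gamma$ is *realizable* if it is the histogram of such a graph. The zero vector is realized by keeping only $S$.

Write $\sigma^-$ for the depth-$(L-1)$ colour determined by $\sigma$. An edge $uw$ of $K^\circ$ consists of two *half-edges*. If $u,w$ have types $\sigma,\tau$, the half-edge at $u$ has *sort* $s=(\sigma^-,\lambda(u,w),\tau^-)$. The one at $w$ has the *reverse* sort $\bar s$, which is determined by $s$. The type $\sigma$ determines the number $m_\sigma(s)$ of half-edges of sort $s$ at $u$.

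Put $m_{\mathbf y}(s)=\sum_\sigma\mathbf y_\sigma m_\sigma(s)$. Let $\Lambda$ be the subgroup of $\mathbb Z^\Gamma$ defined by the conditions

$$m_{\mathbf y}(s)=m_{\mathbf y}(\bar s),\qquad 2\mid m_{\mathbf y}(s)\ \text{ if }s=\bar s,\qquad s_j\mid\mathbf y_\sigma n_\sigma(e,j)\ \text{ if }s_j>0.\tag{2}$$

Every realizable vector is in $\Lambda$. Put $t=4d(d+1)+1$.

**Lemma 17.** *Let $\mathbf y$ be realizable and $I\subseteq\Gamma$. If $\mathbf y'\in\Lambda$ equals $\mathbf y$ outside $I$ and is at least $t$ on $I$, then $\mathbf y'$ is realizable.*

*Proof.* Let $K$ realize $\mathbf y$. Keep $S$, its marks and the edges inside it, and keep the ordinary nodes whose type is outside $I$. Replace the other ordinary nodes by $\mathbf y'_\sigma$ new nodes for each $\sigma\in I$. Give each ordinary node the label, half-edges and unattached stubs prescribed by its intended type.

*Ordinary edges.* Call a sort *free* if it or its reverse occurs in a type from $I$. An edge of $K^\circ$ of non-free sort has both ends among the kept nodes, and we keep it. This uses exactly the half-edges of non-free sorts.

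By (2), the remaining half-edges can be paired, each with one of the reverse sort, and every free sort has at least $t$ half-edges. A pairing gives a multigraph of degree at most $d$. Choose one that maximizes the number of adjacent pairs of distinct nodes.

Suppose there is a loop or a parallel edge. The kept edges form a simple graph, so some such edge $uw$ has free sort. At most $2(d+1)$ nodes are within distance one of $\{u,w\}$, and the edges meeting them contain fewer than $t$ half-edges. Hence there is an edge $u'w'$ avoiding these nodes whose half-edge at $u'$ has the same sort as that of $uw$ at $u$.

Replace $uw,u'w'$ by $uw',u'w$. If both old edges were loops, we gain one adjacent pair and lose none. Otherwise we gain two and lose at most one. This contradicts maximality, so the multigraph is simple.

Each node now sees the multiset of edge labels and intended depth-$(L-1)$ colours that its type prescribes. By induction on $i\le L$, its actual depth-$i$ colour is the intended one. So all nodes have their intended types.

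*Stubs.* Fix a mark $j$ with $s_j>0$. For each $\sigma$ and $e$, use (2) to divide the stubs of kind $(e,j)$ at nodes of type $\sigma$ into groups of size $s_j$. Form a bipartite multigraph in which each stub joins its node to its group. A type in $\Gamma$ has at most $s_j$ stubs of mark $j$, so the maximum degree is at most $s_j$.

By König's edge-colouring theorem, the edges of this multigraph can be properly coloured with the $s_j$ nodes of mark $j$. Attach each stub to its colour. No ordinary node is attached twice to the same node, and each node of mark $j$ receives exactly one stub from each group. Doing this for all $j$ gives a regular marked graph with the fixed frame and histogram $\mathbf y'$. ∎

Let $K$ and $X$ realize $\mathbf y$ and $\mathbf z$. Identify their sets $S$ by a bijection that preserves marks, and regard the ordinary part of $X$ as an $h$-gadget for $K$. Then $K+jX$ realizes $\mathbf y+j\mathbf z$ and contains $K$ as an induced subgraph.

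### E.3 Large counts do not matter

Let $\mathcal K$ and $c$ be as in Proposition 15. Let $c^*(K,v)$ be true if $K\in\mathcal K$ and $c(K,v)$ is true.

**Lemma 18.** *There is $T$ such that, on regular marked graphs, $c^*(K,v)$ depends only on the frame, the position of $v$, and the coordinatewise minimum $\min(\mathbf y,T)$.*

*Proof.* Suppose not. For every $n$ there are then $(K_n,v_n)$ and $(K'_n,v'_n)$ with the same frame and position, and with $\min(\mathbf y_n,n)=\min(\mathbf y'_n,n)$, such that $c^*$ accepts the first and rejects the second.

Pass to a subsequence on which the frame and the position $\pi$ are fixed, and each coordinate of $\mathbf y_n$ is constant or tends to infinity. Let $I$ be the set of coordinates of the second kind. For large $n$, the vector $\mathbf y'_n$ has the same constant values outside $I$, and it too tends to infinity on $I$.

Let $Y$ consist of the vectors in $\Lambda$ that have these constant values outside $I$ and are at least $t$ on $I$. Let $Z$ consist of those that vanish outside $I$ and are at least $t$ on $I$. By Lemma 17, all vectors in $Y\cup Z$ are realizable. Every realization of a vector in $Y$ has a node in position $\pi$. For large $n$, both $\mathbf y_n$ and $\mathbf y'_n$ lie in $Y$.

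*Step 1: all realizations of vectors in $Y$ belong to $\mathcal K$.* Let $K$ realize $\mathbf y\in Y$. For large $n$ we have $\mathbf y_n-\mathbf y\in Z$; in particular $Z\neq\emptyset$. If $X$ realizes this difference, then $K+X\approx_L K_n$ by Lemma 16. Since $K_n\in\mathcal K$, we get $K+X\in\mathcal K$ and hence $K\in\mathcal K$.

By Lemma 16 and the invariance of $c$ on $\mathcal K$, we may define $\mathrm{val}(\mathbf y)$, for $\mathbf y\in Y$, as the value of $c$ at position $\pi$ in any realization. For large $n$, $\mathrm{val}(\mathbf y_n)$ is true and $\mathrm{val}(\mathbf y'_n)$ is false.

*Step 2: adding a gadget.* Let $m$ be the saturation threshold of $c$ for $h$-gadgets. We claim that

$$\mathbf z\in Z\ \text{ and }\ \mathbf y-m\mathbf z\in Y\quad\Longrightarrow\quad\mathrm{val}(\mathbf y+\mathbf z)=\mathrm{val}(\mathbf y).\tag{3}$$

Let $K$ realize $\mathbf y-m\mathbf z$, with $v$ in position $\pi$, and let $X$ realize $\mathbf z$. Then $K+mX$ and $K+(m+1)X$ realize $\mathbf y$ and $\mathbf y+\mathbf z$, and saturation gives (3).

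*Step 3: joining the two histograms.* Let $M$ be the set of non-negative vectors in $\Lambda$ that vanish outside $I$. By Dickson's lemma, $M$ has finitely many minimal non-zero elements $\mathbf g_1,\dots,\mathbf g_r$. They generate $M$ under addition, because subtracting a smaller member of $M$ from a larger one stays in $M$.

Fix $\mathbf z_0\in Z$ and put $\mathbf z_i=\mathbf z_0+\mathbf g_i\in Z$. Choose $n$ so large that $\mathbf y_n-m\mathbf z_i$ and $\mathbf y'_n-m\mathbf z_i$ lie in $Y$ for all $0\le i\le r$. By (3), adding any sequence of the $\mathbf z_i$ to $\mathbf y_n$ or to $\mathbf y'_n$ preserves $\mathrm{val}$.

For large $N$, the vector $\mathbf y'_n-\mathbf y_n+N\mathbf z_0$ is in $M$. Write it as $\sum_{i=1}^r k_i\mathbf g_i$ with $k_i\in\mathbb N$. Then

$$\mathbf y_n+\sum_{i=1}^r k_i\mathbf z_i=\mathbf y'_n+\Big(N+\sum_{i=1}^r k_i\Big)\mathbf z_0 .$$

Hence $\mathrm{val}(\mathbf y_n)=\mathrm{val}(\mathbf y'_n)$, a contradiction. ∎

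**Proof of Proposition 15.** In a marked graph, $S$ is the union of the $Q_j$. Each type is $\mathcal{FOC}_2$-definable from the $Q_j$, by induction on depth and using exact counts of neighbours. Let $\Psi$ consist of the following formulas, for all node labels $\lambda_0$, edge labels $e$, marks $j$ and types $\sigma$:

- $\lambda(x)=\lambda_0$;
- $\lambda(x,y)=e\wedge Q_j(y)$;
- $\lambda(y,x)=e$ and $y$ is ordinary of type $\sigma$.

Every balanced marking of a graph in $\mathcal G_{h,d,0}$ is then regular. For item 1 of regularity we use that hubs have positive degree.

The frame, the position of $x$ and $\min(\mathbf y,T)$ take finitely many values, each described by an $\mathcal{FOC}_2$ formula. Let $\psi$ say that at most $h$ nodes have degree greater than $d$, and that this triple is one accepted by $c^*$. By Lemma 18, $\psi$ has the required value on every graph under every balanced marking. In particular, the scheme is invariant. ∎

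### E.4 Pendant trees and the end of the proof

By Theorem 4, it remains to take an MSO classifier $c$ that agrees with some $\mathcal A\circ F$ on $\mathcal G$, and to find a scheme for it. By Lemma 14, $c$ is saturating. By Lemma 11, we can choose $L\ge1$ such that $\mathcal G$ is closed under $\approx_L$ and $c$ is $\approx_L$-invariant on $\mathcal G$.

*Trunk and shapes.* Modify pruning so that components with at most two nodes are kept. Call the result of $\ell$ modified rounds the *trunk*. It differs from the pruned graph only by such components, so it has the same nodes of degree greater than $d$.

Each deleted node has a *parent*, its only neighbour at the time of deletion, and the parent survives that round. Thus $G$ consists of its trunk with a tree of height at most $\ell$ rooted at each trunk node.

Let $m$ be the saturation threshold of $c$ for $1$-gadgets. The *shape* of $u$ consists of $\lambda(u)$ and the multiset of pairs $(\lambda(u,w),\text{shape of }w)$ over its children $w$, with multiplicities capped at $m+1$. The *address* of $v$ lists the shapes and edge labels on the path from its root to $v$. There are finitely many shapes and addresses.

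Let $K_G$ be the trunk, with each node labelled by its shape. For any graph $K$ labelled by shapes, let $D(K)$ result from attaching at each node the tree that its shape describes.

*Trimming.* Process the trees of $(G,v)$ from the leaves upwards. While a node has more than $m+1$ children with the same edge label and shape, delete the subtree of one of them that does not contain $v$. These subtrees have already been trimmed, so they are isomorphic, and at least $m+1$ of them avoid $v$. By saturation, each deletion preserves the value of $c$ at $v$.

The result is an induced subgraph isomorphic to $D(K_G)$, in which $v$ has the same root and address. In particular, $G\in\mathcal G$ implies $D(K_G)\in\mathcal G$.

*Reduction to the trunk.* Put $\mathcal K=\{K:D(K)\in\mathcal G\}$. For an address $\alpha$, let $c_\alpha(K,u)$ be true if $K$ is labelled by shapes, $D(K)$ has a node with root $u$ and address $\alpha$, and $c$ accepts that node. Any two such nodes are related by an automorphism, so the choice does not matter.

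By induction on $i$, the colour $\chi_i$ of a node of $D(K)$ is determined by its address and the colour $\chi_i$ of its root in $K$. It follows that $\mathcal K$ is closed under $\approx_L$ and that $c_\alpha$ is $\approx_L$-invariant on $\mathcal K$. The class $\mathcal K$ is also closed under induced subgraphs. Finally, $c_\alpha$ is saturating, because $D$ turns copies of a $k$-gadget into copies of a $k$-gadget.

Proposition 15 now gives invariant schemes $(h,\theta,\Psi,\psi_\alpha)$, with the same $\theta$ and $\Psi$ for all $\alpha$. For $G\in\mathcal G$ we have $K_G\in\mathcal K\cap\mathcal G_{h,d,0}$, so these schemes define the $c_\alpha$ on $K_G$.

*Returning to $G$.* Survival of each pruning round is $\mathcal{FOC}_2$-definable. Hence so are the trunk, the parent relation and each shape. Relativize $\theta$, $\Psi$ and the $\psi_\alpha$ to the trunk, including their free variables, and substitute the definitions of the shapes. For every $G$, the balanced markings of $G$ are then exactly those of $K_G$.

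Let $\psi(x)$ say that, for some $\alpha$, the node $x$ has address $\alpha$ and its root satisfies the relativized $\psi_\alpha$. This follows at most $\ell$ parent edges, so two variables suffice. The resulting scheme is invariant on all graphs and agrees with $c$ on $\mathcal G$.

If $h=1$, there is only one marking, and $Q_1$ is the $\mathcal{FOC}_2$-definable set of hubs. Substituting its definition into $\psi$ gives an $\mathcal{FOC}_2$ formula. ∎

## F Proof of Theorem 9

The class $\mathcal G(\mathcal D)$ is closed, since $\approx_1$ preserves the degree sequence. We prove the equalities for MSO and their failures for FO. Together with Theorem 4, this gives both versions.

**Item 1, when $\mathcal D$ omits a graph.** Let $J\notin\mathcal D$ have $n$ nodes. Suppose some member of $\mathcal D$ has $n$ nodes of degree at least $n^2+n$. Choosing leaves greedily, we find in it disjoint stars, one with $\deg u$ leaves for each node $u$ of $J$.

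This star forest has the same degree sequence as the disjoint union of $J$ and a matching with $|E(J)|$ edges. So $J\in\mathcal D$, a contradiction. Hence $\mathcal G(\mathcal D)\subseteq\mathcal G_{n,n^2+n,0}$, and Theorem 8 applies.

**Item 1, when $\mathcal D$ contains all graphs.** Take a finite strict linear order, and replace each pair $u<w$ by an undirected path $u,x_{uw},y_{uw},w$. Give the original elements, the $x$-nodes and the $y$-nodes three different labels. Being such a graph is expressible in FO and by a network with readout [10, Theorems 11 and 12]. It is therefore in R²-GNN $\circ\,F$, which contains R²-GNN [4]. By Theorem 4, it suffices to show that it is not in 0/1-GNN $\circ\,F$.

Fix a 0/1-GNN. The *history* of a node is the list of its features at all layers, and there are finitely many possible histories. A large order contains many disjoint pairs. So it has two disjoint pairs $u<w$ and $u'<w'$, with middle nodes $x,y$ and $x',y'$, such that in $F(G)$ the nodes $xy,x'y'$ have the same history, and so do $yx,y'x'$.

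Replace the edges $\{x,y\},\{x',y'\}$ of $G$ by $\{x,y'\},\{x',y\}$. Up to renaming, this changes $F(G)$ only by joining $xy$ to $y'x'$ and $x'y'$ to $yx$, in place of their former partners. By induction on the layers, all histories stay the same. But no path of the prescribed form now joins $u$ and $w$, so the new graph encodes no linear order. The network errs on one of the two graphs.

**Item 2, when $K_{2,t}\notin\mathcal D$.** Put $d=2t^2+3t+1$. We show that $\mathcal G(\mathcal D)\subseteq\mathcal G_{1,d,1}$, so that Theorem 8 applies with $h=1$. Otherwise some member of $\mathcal D$ has two nodes $a,b$, each with more than $d$ neighbours of degree at least two.

We choose $t$ paths $a,u_i,w_i$ that avoid $b$ and meet only in $a$. At each step, let $Y$ consist of $b$ and the nodes $u_i,w_i$ chosen so far, so $|Y|<2t$. Since $K_{2,t}$ is not a subgraph, each member of $Y$ is adjacent to fewer than $t$ neighbours of $a$. Thus fewer than $2t^2$ neighbours of $a$ lie in $Y$ or are adjacent to $Y$. Choose any other neighbour of $a$ of degree at least two, and continue to one of its neighbours different from $a$.

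Next choose $t$ neighbours of $b$ outside these paths. The paths and this star have the same degree sequence as the disjoint union of $K_{2,t}$ and a matching with $t$ edges. So $K_{2,t}\in\mathcal D$, a contradiction.

**Item 2, when $\mathcal D$ contains every $K_{2,t}$.** Take $K_{2,2r}$ with two-element side $\{a,b\}$, and divide the other nodes into $r$ pairs. For each pair $u,w$ in turn, replace the edges $au,bw$ by $ab,uw$, which preserves degrees, and then delete $ab$. Both steps stay in $\mathcal D$, and the final graph is $G(0,0,r)$.

The graph $G(1,1,r)$ has the same degree sequence as $G(0,0,r+2)$, and it contains $G(1,0,r)$. Hence $\mathcal D$ contains $G(0,0,r)$ and $G(1,0,r)$ for all $r$. By Proposition 2, $c_\triangle$ is not in $\mathcal{FOC}_2$ on $\mathcal G(\mathcal D)$. By Appendix B and Theorem 4, it is in $\mathrm{FO}\cap(\text{0/1-GNN}\circ F)$. ∎
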